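# The Price of a Slightly Wrong Prior in Truthful Data Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

A data sharing mechanism should make honest reporting optimal and should pay more for more data. Clinton et al. (2025) achieve both exactly when the designer knows the agents' prior. Without a prior they achieve $\varepsilon$-truthfulness, where, for an agent holding $n$ points, $\varepsilon$ is about $n$ times the reward for one more point. We show that approximate knowledge of the prior closes very little of this gap.

Suppose the prior is known up to a factor $e^{\pm\delta}$. In the normal–normal model, every bounded mechanism with inverse-polynomial rewards lets an agent with about $n$ points gain as much from lying as from $\Omega(\delta^2 n/\log n)$ additional genuine points. We construct a mechanism that attains this bound. At the same order of reward, the guarantee $\varepsilon=O(1/n)$ can therefore be improved to $\Theta(\delta^2/(n\log n))$ and no further. If the error in the log prior is $s$-Hölder with $s<1$, lying is worth $\Theta(\delta^2(n/\log n)^{1-s})$ points.

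We also prove a lower bound for every prior on every dominated model. For $\beta$-Hölder densities in dimension $d$, it shows that lying is worth $\tilde\Omega(\delta^2n^{2\beta/(2\beta+d)})$ points, and this exponent cannot be raised.

## 1 Introduction

A platform that pays for data by quantity invites fabrication. The usual remedy is to score each submission against the data of the other contributors. Clinton, Zeng, Chen, Zhu and Kandasamy [1] carry this out for general distributions, using a loss modeled on the Cramér–von Mises (CvM) statistic. They ask for two properties: truthful reporting is a Nash equilibrium, and more data is strictly better (MIB).

Their Bayesian guarantees sit at two extremes. With a known prior, truthfulness is exact. With no prior, an agent who holds $n$ points may gain $O(1/n)$ by lying, while one more genuine point earns her only $\Theta(1/n^2)$.

A real designer is between these extremes, with a prior that is roughly right. There is reason to hope that this suffices, since posteriors under nearby smooth priors merge as data accumulate. A prior error might then be worth only a bounded number of data points.

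**Our contributions.** We determine what approximate knowledge of the prior is worth. An arbitrarily small multiplicative error lets an agent simulate many genuine points, whatever the mechanism. In the normal–normal model we find the optimal trade-off up to absolute constants. There, knowing the prior to within a fixed factor improves the rate of [1] by exactly one logarithm.

### 1.1 Overview of Contributions

**Model.** The designer holds a reference prior $\Pi_0$. The agents' prior has a density between $e^{-\delta}$ and $e^{\delta}$ with respect to $\Pi_0$. Let $\varepsilon(n)$ be the largest gain from lying over these priors, and let $\Delta(n)$ be the expected reward for one more genuine point. Scaling down the loss shrinks both quantities, so we study the *exchange rate* $\varepsilon/\Delta$. It is the number of genuine points that lying is worth.

**Key technical challenges.** First, a prior error of size $\delta$ amounts to at most $\delta^2/2$ nats, far less than the information in the points we want to simulate. Second, the prior is fixed before the data are drawn, so it cannot be tailored to the region where the posterior will concentrate. Third, a mechanism is an arbitrary measurable function, so first-order conditions are unavailable.

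**Our method and results.** In §2 we store the log-likelihood of $k$ new points in the prior, *modulo $\delta$*. This keeps the perturbation small. An agent who can already predict that log-likelihood to within $\delta/4$ can undo the reduction, and her posterior is then that of an agent with $n+k$ points. This gives a lower bound for all priors and all mechanisms (Theorem 1).

In §3 we sharpen the bound in the normal–normal model by a stopping argument (Theorem 2). We match it with a mechanism that scores the far tails of the agent's forecast (Theorem 3).

**Applications.** In §4 we treat arbitrary priors on normal means and on smooth densities. We also show that the obstruction occurs at a single prior that does not depend on $n$. The table lists the exchange rates, up to constants, for losses in $[0,1]$ with inverse-polynomial rewards. Here $\alpha=2\beta/(2\beta+d)$.

| Model | Every mechanism | Attained |
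|---|---|---|
| Normal–normal | $\delta^2 n/\log n$ | $\delta^2 n/\log n$ |
| Normal–normal, $s$-Hölder error, $s<1$ | $\delta^2 (n/\log n)^{1-s}$ | $\delta^2 (n/\log n)^{1-s}$ |
| $\beta$-Hölder densities on $[0,1]^d$ | $\delta^2n^{\alpha}/(\log n)^{1+\alpha}$, for every $\Pi_0$ | $\delta^2n^\alpha$, for some $\Pi_0$ |

### 1.2 Related Work

**Truthful data sharing.** Chen, Shen and Zheng [2], Zheng et al. [3] and Sim et al. [4] obtain exact truthfulness from logarithmic scores under an agreed prior. Sim et al. examine misspecification experimentally. Mechanisms for normal means [5, 6] avoid priors by assuming that agents optimize a worst case over the mean. We know of no earlier lower bound on the gain from lying, relative to the reward for data, when the prior is almost known.

**Robustness to beliefs.** Jehiel, Meyer-ter-Vehn and Moldovanu [7] show that exact incentive compatibility on a neighborhood of beliefs is generically very restrictive for multidimensional types with interdependent values. With finitely many signals, peer prediction can be exactly robust [8]. Qiu, Carroll and Allen [9] obtain approximate truthfulness under disagreeing priors from a large pool of experts. These works do not consider a dataset of growing size. Work on scoring rules that reward effort [10] lets the agent report a belief, so truthfulness does not depend on the prior.

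Our neighborhoods are density-ratio classes in the spirit of [11]. It is classical that such classes do not shrink under Bayesian updating [12]. That fact alone does not say whether a well-chosen mechanism could be insensitive to them.

**Simulating samples.** Sample amplification [13] enlarges a dataset without new information, at a cost in total variation. Our agent does have a little new information, and needs an error far below the reward for one point. We use correlated rejection sampling [14] in its Poisson form [15]. Sending a quantity modulo a constant to a receiver who knows it roughly comes from coding with side information [16, 17]. Our mechanism combines interval elicitation [18] with a quadratic score.

**Review of the CvM guarantees.** Theorems 1 and 2 of [1] give exact truthfulness and MIB for a known non-degenerate prior. Their prior-agnostic mechanism may add a set $W$ of peer points to the submission. For continuous data, Theorem 3 and Appendix D of [1] give
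$$\varepsilon(n)\le\frac1{6(n+|W|)},\qquad \Delta(n)=\frac1{6(n+|W|)(n+|W|+1)} .$$
The guaranteed exchange rate is therefore $n+|W|+1$.

## 2 A Lower Bound for General Priors

**Setting.** A parameter $\theta\in\Theta$ is drawn from a prior $\Pi$. Given $\theta$, all data points are i.i.d. on $\mathcal X$, with a jointly measurable density $p_\theta$ with respect to a $\sigma$-finite measure $\nu$. Both spaces are standard Borel.

We follow one agent, who holds $X^n=(X_1,\dots,X_n)$. The other agents report truthfully, and their pooled data $Z$ has $N$ points. A mechanism assigns a measurable, possibly randomized loss $L(y,Z)\in[0,1]$ to every finite dataset $y$. Write $\ell(y,\theta)=\mathbb E[L(y,Z)\mid\theta]$, and define
$$R_\Pi(n)=\mathbb E_\Pi\,\ell(X^n,\theta),\qquad G_\Pi(n)=R_\Pi(n)-\inf_f\mathbb E_\Pi\,\ell(f(X^n),\theta).$$
The infimum is over measurable maps from datasets to datasets. Thus $R_\Pi$ is the truthful loss and $G_\Pi\ge 0$ is the gain from lying. Our lower bounds use only $\ell$, so they hold for every $N$ and every division of $Z$ among the peers.

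**Requirements.** Fix a reference prior $\Pi_0$ and $\delta\in(0,1]$. Let
$$\mathcal B_\delta=\{\Pi:\ d\Pi/d\Pi_0=e^{g}\text{ for some } g \text{ with } |g|\le\delta\}.$$
The mechanism may depend on $\Pi_0$ and $\delta$. The designer has two goals.

1. *Approximate truthfulness:* $\varepsilon_\delta(n)=\sup_{\Pi\in\mathcal B_\delta}G_\Pi(n)$ should be small.
2. *MIB:* with $R=R_{\Pi_0}$, the reward $\Delta(n)=R(n)-R(n+1)$ should be large.

Expectations without a subscript are under $\Pi_0$.

### 2.1 Warm-up when every prior is allowed

Suppose that $G_\Pi(n)\le\varepsilon$ for all priors, including point masses. An agent who knows $\theta$ can generate $k$ more genuine points herself. Averaging over $\theta$ gives
$$R(n)-R(n+k)\le\varepsilon\qquad\text{for every }k. \tag{1}$$
So the value of $\varepsilon$ in [1] is optimal for its reward curve. This argument uses an agent who has nothing to learn, and it says nothing about $\mathcal B_\delta$.

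### 2.2 A General Bound near the Reference Prior

The next theorem recovers (1) inside $\mathcal B_\delta$, up to a constant factor. It applies whenever $n$ points predict the likelihood of the next $k$ points to within a factor $e^{\pm\delta/4}$.

**Theorem 1.** *Let $q(\cdot\mid x)$ be any jointly measurable family of probability densities on $\mathcal X^k$, indexed by $x\in\mathcal X^n$. Write $p=p_\theta^{\otimes k}$ and $q=q(\cdot\mid X^n)$. Let $\mathcal E\subseteq\mathcal X^k$ be the set on which $e^{-\delta/4}q\le p\le e^{\delta/4}q$ fails, and let $\eta=\mathbb E\int_{\mathcal E}(p+q)\,d\nu^k$. Then every mechanism satisfies*
$$R(n)-R(n+k)\le 6\,\varepsilon_\delta(n)+7\eta .$$

*Proof intuition:* Use one random seed to draw a sample $V_\theta\sim p_\theta^{\otimes k}$ for every $\theta$, in such a way that similar distributions usually receive the same sample. Then reweight $\theta$ by the exponential of $\log p_\theta^{\otimes k}(V_\theta)$ modulo $\delta$.

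With constant probability, almost all of the agent's posterior shares one sample $V$, and the modulus does not wrap around on that part. The agent can recognize this event. When it occurs, the reweighting is Bayes' rule for observing $V$, so she appends $V$ to her data. Otherwise she reports truthfully.

Any accurate density estimator supplies a suitable $q$.

**Definition 1.** The model is *$(\rho,\zeta)$-learnable from $n$ points* if some density estimator $\hat p$ based on $X^n$ has the following property with probability at least $1-\zeta$. The densities $p_\theta$ and $\hat p$ are mutually absolutely continuous, and $\log(p_\theta/\hat p)$ is sub-Gaussian with variance proxy $\rho^2$ under each of them.

**Proposition 1.** *Suppose that the model is $(\rho,\zeta)$-learnable from $n$ points, with $\zeta\le1/e$. Then every mechanism satisfies*
$$R(n)-R(n+k)\le6\,\varepsilon_\delta(n)+42\zeta\qquad\text{for all } k\le\frac{\delta^2}{128\,\rho^2\log(1/\zeta)} .$$

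Some hypothesis of this kind is needed. Take a Dirichlet process prior with unit mass and an atomless base measure, and let the loss be the fraction of peer points missing from $y$. Then $R(n)=1/(n+1)$. An unseen atom is guessed with probability zero under $\Pi_0$, and hence under every $\Pi\in\mathcal B_\delta$. So $\varepsilon_\delta=0$ in this undominated model.

## 3 An Optimal Mechanism in the Normal–Normal Model

Now let $\Pi_0=\mathcal N(0,1)$ and $P_\theta=\mathcal N(\theta,1)$, as in the experiments of [1]. We also allow the designer to know that the error is smooth. For $s\in[0,1]$, let $\mathcal B_{\delta,s}$ consist of the priors in $\mathcal B_\delta$ whose log-density $g$ satisfies
$$|g(\theta)-g(\theta')|\le2\delta|\theta-\theta'|^s\qquad(\theta\ne\theta'). \tag{2}$$
Define $\varepsilon_{\delta,s}$ accordingly. Note that $\mathcal B_{\delta,0}=\mathcal B_\delta$.

**Theorem 2.** *Fix $a>0$, $\delta\in(0,1]$ and $s\in[0,1)$. There are $c=c(a)>0$ and $n_0=n_0(a,\delta,s)$ such that, for $n\ge n_0$, every mechanism with $R(n)-R(2n)\ge n^{-a}$ satisfies*
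$$\max_{n/2\le j\le2n}\varepsilon_{\delta,s}(j)\ \ge\ c\,\delta^2\Big(\frac n{\log n}\Big)^{1-s}\cdot\frac{R(n)-R(2n)}n .$$

The last factor is the average reward per point between $n$ and $2n$. The theorem does not assume that the mechanism is truthful under $\Pi_0$.

**Algorithm 1 description.** The mechanism turns the submission into a normal forecast of the peers' mean $\bar Z$. For a continuum of intervals around the forecast mean, it bets on the agent's behalf that $\bar Z$ will fall inside. Let $Q(r)=\mathbb P(|\mathcal N(0,1)|>r)$, and for $u\in(0,4]$ put
$$T_u=\sqrt{5+\log(4/u)},\qquad t_u=T_u\sqrt u,\qquad \pi_u=Q(T_u),\qquad K=\int_0^4\frac{du}{\pi_u}.$$
The constant $K$ is finite because $1/\pi_u=O(T_uu^{-1/2})$.

> **Algorithm 1: Betting on the tails**
>
> 1. **Input:** a submission $y$ of size $j$, and the mean $\bar Z$ of the $N$ peer points.
> 2. Set $m\leftarrow\frac1{j+1}\sum_i y_i$ and $v_j\leftarrow\frac1{j+1}+\frac1N$.
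> 3. For each $u\in(0,4]$, set the stake $b_u\leftarrow\big(1-Q(t_u/\sqrt{v_j})/\pi_u\big)_+$.
> 4. Return $\displaystyle L\leftarrow\frac1K\int_0^4\Big[\frac{b_u}{\pi_u}\mathbf 1\{|\bar Z-m|>t_u\}+\frac{(1-b_u)^2}2\Big]du$.

*Design intuition:* Take $N\ge n$, and consider the probability of missing an interval whose radius is $T$ standard deviations. One more point lowers it by a fraction of order $T^2/n$. A prior error changes it by a fraction $O(\delta)$, whatever $T$ is, and the gain from exploiting this is of second order.

The exchange rate of such a bet is thus about $\delta^2n/T^2$. Bounded losses and inverse-polynomial rewards allow $T^2\asymp\log n$. The stakes switch off the intervals that are too narrow for the agent's dataset, so the designer need not know $n$.

**Theorem 3.** *The loss in Algorithm 1 lies in $[0,1]$ and is exactly truthful under $\Pi_0$. There are absolute constants $c,C,\delta_0>0$ such that the following hold for all $n\ge0$ and $N\ge1$.*

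1. *$c/(n+1)^2\le\Delta(n)\le C/(n+1)^2$.*
2. *For all $\delta\in(0,1]$ and $s\in[0,1]$,*
$$\varepsilon_{\delta,s}(n)\le C\delta^2\,\frac{v_n^{1+s}}{(5+\log(4/v_n))^{1-s}} .$$
3. *$R_\Pi(n)-R_\Pi(n+1)\ge c/(n+1)^2$ for every $\Pi\in\mathcal B_{\delta_0}$.*

By part 1, Algorithm 1 has $R(n)-R(2n)\ge c_0/n$ for an absolute constant $c_0>0$. This is the same order of reward as in the prior-agnostic mechanism of [1]. Combining part 2 with Theorem 2 for $a=2$ gives the optimal $\varepsilon$ at this level of reward.

**Corollary 1.** *Fix $\delta\in(0,1]$ and $s\in[0,1)$. For all large $n$ and all $N\ge2n$,*
$$\inf_{L:\ R(n)-R(2n)\ge c_0/n}\ \ \max_{n/2\le j\le2n}\varepsilon_{\delta,s}(j)\ \asymp\ \frac{\delta^2}{n^{1+s}(\log n)^{1-s}},$$
*with absolute implied constants. Algorithm 1 attains this rate without knowing $n$, $\delta$ or $s$.*

At $s=1$ and $n\le N$, Theorem 3 gives an exchange rate of $O(\delta^2)$. So a Lipschitz error in the log prior is worth a bounded number of points, and no weaker Hölder condition has this property.

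**A prior-agnostic variant.** Replace line 2 by $m\leftarrow\bar y$ and $v_j\leftarrow1/j+1/N$, with zero stakes when $y$ is empty. For $n\ge1$, this variant has rewards of order $1/n^2$ under *every* prior. It satisfies part 2 of Theorem 3 with an extra additive term $C/n^2$ (Appendix B.2).

## 4 Applications to Other Data Sharing Models

**1. Arbitrary priors on normal means and smooth densities.** We consider two models.

- (N) The distributions $\mathcal N(\theta,I_d)$ with $\theta\in\mathbb R^d$. Put $\alpha=1$.
- (H) The densities on $[0,1]^d$ with $\frac12\le p\le2$ and $|p(x)-p(x')|\le\|x-x'\|_\infty^\beta$, where $\beta\in(0,1]$. Put $\alpha=2\beta/(2\beta+d)$.

**Theorem 4.** *Fix one of these models and $a>0$. There is $c>0$ such that the following holds for every $\delta\in(0,1]$, all $n\ge n_0(\delta)$, and every prior $\Pi_0$. If a mechanism has $\Delta(j)\ge\Delta_0\ge n^{-a}$ for $n\le j<2n$, then*
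$$\varepsilon_\delta(n)\ge c\,\delta^2\frac{n^\alpha}{(\log n)^{1+\alpha}}\,\Delta_0 .$$

**2. The logarithmic score attains the nonparametric exponent.** Suppose that $\nu$ is a probability measure and $\frac12\le p_\theta\le2$. Let $m_0(z\mid y)$ be the predictive density of $Z$ under $\Pi_0$ given the dataset $y$. The loss
$$L(y,Z)=\frac12-\frac{\log m_0(Z\mid y)}{2N\log2}\ \in[0,1] \tag{3}$$
is a rescaling of the logarithmic mechanism of [2], up to a term that does not involve $y$. Its exchange rate is controlled by the Bayesian learning curve $r_n=I(\theta;X_{n+1}\mid X^n)$.

**Proposition 2.** *The loss (3) satisfies*
$$\varepsilon_\delta(n)\le\frac{\delta^2}{4N\log2},\qquad\Delta(n)=\frac{r_n-r_{n+N}}{2N\log2}.$$
*In model (H), for each $n$ there are a prior $\Pi_0$, a number $N=O(n)$ and a value $\Delta_0\asymp n^{-1-\alpha}$ such that $\Delta(j)\ge\Delta_0$ for all $j\le2n$, and $\varepsilon_\delta(n)=O(\delta^2n^\alpha\Delta_0)$.*

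Hence the exponent $\alpha$ in Theorem 4 cannot be raised.

**3. A single prior for all sample sizes.** The perturbations in our proofs depend on $n$. If the rewards hold throughout $\mathcal B_\delta$, as they do for the prior-agnostic mechanism of [1], then one prior suffices.

**Proposition 3.** *In model (N) or (H), let $(L_n)_{n\ge2}$ be mechanisms. Suppose that $L_n$ satisfies $R_\Pi(j)-R_\Pi(j+1)\ge\Delta_n\ge n^{-a}$ for all $n\le j<2n$ and all $\Pi\in\mathcal B_\delta$. Then there is one $\Pi\in\mathcal B_\delta$ for which the gain $G_\Pi(n)$ under $L_n$ satisfies*
$$\limsup_{n\to\infty}\ \frac{G_\Pi(n)}{\Delta_n}\cdot\frac{\log^3n}{n^\alpha}=\infty .$$

The proof shows that a generic small perturbation of $\Pi_0$, in the sense of Baire category, has this property.

## 5 Conclusion

Exact Bayesian truthfulness in data sharing depends on knowing the prior exactly. In the normal–normal model, knowledge up to a fixed factor improves the rate of the prior-agnostic guarantee by one logarithm and no more. In general, the more accurately the data distribution can be learned, the more points a small prior error is guaranteed to be worth.

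*Limitations.* Our bounds concern Bayesian agents and do not apply to the worst-case notion of truthfulness also studied in [1]. They require bounded losses and inverse-polynomial rewards, and the constants are not optimized. Outside the normal–normal model a logarithmic gap remains, and the matching prior in Proposition 2 depends on $n$. Algorithm 1 uses the normal likelihood, whereas the CvM mechanism needs no such assumption.

## A Results and proofs omitted from Section 2

The standard facts (F1)–(F4) are stated in Appendix D. Both of our main lower bounds use the following lemma.

**Lemma 1.** *Let $\omega$ be a random seed independent of $(\theta,X^n)$. Let $w(\theta,\omega)\in[e^{-\delta},1]$ be a measurable weight and $F(x,\omega)$ a measurable report. Then*
$$\mathbb E\big[w(\theta,\omega)\big(\ell(X^n,\theta)-\ell(F(X^n,\omega),\theta)\big)\big]\le\varepsilon_\delta(n).$$
*If every $\log w(\cdot,\omega)$ satisfies (2), the same bound holds with $\varepsilon_{\delta,s}(n)$.*

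*Proof.* Fix $\omega$ and let $z=\int w(\theta,\omega)\,d\Pi_0\in[e^{-\delta},1]$. The prior $\Pi$ with density $w/z$ lies in $\mathcal B_\delta$, and it lies in $\mathcal B_{\delta,s}$ in the second case. The conditional expectation given $\omega$ is $z$ times the gain of the strategy $F(\cdot,\omega)$ under $\Pi$. This is at most $G_\Pi(n)$. Average over $\omega$. ∎

### A.1 Proof of Theorem 1

Let $r=\delta/4$, and write $[x]\in[0,\delta)$ for the remainder of $x$ modulo $\delta$. The seed $\omega$ consists of $U\sim\mathrm{Unif}[0,\delta)$ and an independent Poisson process on $\mathcal X^k\times(0,\infty)^2$ with intensity $\nu^k\otimes dh\otimes dt$.

A point $(v,h,t)$ lies *under* a function $f$ if $h\le f(v)$. The *first* such point is the one with the smallest time $t$. The process can be enumerated as a sequence, so the first points used below are jointly measurable in all their arguments. On the null sets where they do not exist, we use weight 1 and the truthful report.

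*The weight.* Let $V_\theta$ be the $\mathcal X^k$-coordinate of the first point under $p=p_\theta^{\otimes k}$. Set
$$w(\theta,\omega)=\exp\big([\log p(V_\theta)+U]-\delta\big)\in[e^{-\delta},1].$$
This does not depend on $X^n$.

*The report.* Let $(V,H,T)$ be the first point under $e^rq$. Put
$$S=[\log q(V)+U],\qquad A=\{H\le e^{-r}q(V),\ \ r<S<\delta-r\}.$$
The agent reports $(X^n,V)$ on $A$, and $X^n$ otherwise. This does not depend on $\theta$.

*Analysis.* Condition on $(\theta,X^n)$, and let $D(v)=\ell(X^n,\theta)-\ell((X^n,v),\theta)\in[-1,1]$. By (F1), the variables
$$V\sim q,\qquad \frac H{e^rq(V)}\sim\mathrm{Unif}(0,1),\qquad S\sim\mathrm{Unif}[0,\delta)$$
are independent.

Let $C$ be the event that some point under $p$, but not under $e^rq$, has time less than $T$. Such points arrive at rate $\mu=\int(p-e^rq)_+\le\int_{\mathcal E}p$, independently of $T\sim\mathrm{Exp}(e^r)$. Hence $\mathbb P(C)=\mu/(\mu+e^r)\le\int_{\mathcal E}p$.

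Suppose that $A$ occurs, $V\notin\mathcal E$, and $C$ does not occur. Then $H\le e^{-r}q(V)\le p(V)$, so $(V,H,T)$ lies under $p$. No earlier point lies under $p$, since it would either lie under $e^rq$ or cause $C$. Thus $V_\theta=V$. Moreover $|\log(p(V)/q(V))|\le r$ and $r<S<\delta-r$, so the remainder does not wrap around:
$$w=e^{S-\delta}\,\frac{p(V)}{q(V)} .$$

Define $\tilde w=e^{S-\delta}\frac{p(V)}{q(V)}\mathbf 1_A\mathbf 1\{V\notin\mathcal E\}$. Both $w\mathbf 1_A$ and $\tilde w$ lie in $[0,1]$, and they agree outside $C\cup\{V\in\mathcal E\}$. Therefore
$$\mathbb E[w\mathbf 1_AD(V)\mid\theta,X^n]\ \ge\ \mathbb E[\tilde wD(V)\mid\theta,X^n]-\int_{\mathcal E}(p+q).$$

Outside $\mathcal E$, the density $p$ vanishes wherever $q$ does. By independence,
$$\mathbb E[\tilde wD(V)\mid\theta,X^n]=\kappa\int_{\mathcal E^c}pD\ \ge\ \kappa\int pD-\kappa\int_{\mathcal E}p,$$
where Jensen's inequality gives
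$$\kappa=\frac{e^{-2r}}\delta\int_r^{\delta-r}e^{x-\delta}dx\ \ge\ \frac{e^{-\delta}}2>\frac16 .$$

Finally, $\mathbb E\int pD=R(n)-R(n+k)$. Taking expectations and applying Lemma 1,
$$\varepsilon_\delta(n)\ge\kappa\big(R(n)-R(n+k)\big)-(1+\kappa)\eta .$$
Dividing by $\kappa$ proves the theorem. ∎

### A.2 Proof of Proposition 1

Take $q=\hat p^{\otimes k}$ and condition on the event in Definition 1. Let $\lambda=\log(p_\theta/\hat p)$. We have $\mathbb E_{p_\theta}e^{-\lambda}=\mathbb E_{\hat p}e^{\lambda}=1$. Jensen's inequality and sub-Gaussianity then show that the mean of $\lambda$ under either density is at most $\rho^2/2$ in absolute value.

Under either $p$ or $q$, the variable $\log(p/q)$ is thus sub-Gaussian with variance proxy $k\rho^2$. Its mean is at most $k\rho^2/2\le\delta/8$ in absolute value. By (F2), each of $\int_{\mathcal E}p$ and $\int_{\mathcal E}q$ is at most
$$2\exp\big(-\delta^2/(128k\rho^2)\big)\le2\zeta .$$
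The complementary event contributes at most $2\zeta$ to $\eta$. So $\eta\le6\zeta$, and Theorem 1 applies. ∎

## B Proofs omitted from Section 3

### B.1 Proof of Theorem 2

Put
$$b=\sqrt{\frac{4(a+2)\log n}n},\qquad k=\Big\lfloor\Big(\frac\delta{72}\Big)^2b^{-2(1-s)}\Big\rfloor,\qquad B=8\sqrt k .$$
Since $s<1$, for large $n$ we have $b\le1$, $b\sqrt k\le1$, and $(a+2)\log n\le k\le n/2$. Let $\bar\varepsilon$ be the maximum in the theorem, and let $\gamma=R(n)-R(2n)$.

**Step 1: the best-response process.** For a dataset $x$, let
$$J(x)=\inf_y\mathbb E[\ell(y,\theta)\mid X^{|x|}=x].$$
The space $L^1(\Pi_0)$ is separable, and every posterior has a bounded density with respect to $\Pi_0$. So the infimum may be taken over one fixed countable set of reports. It follows that $J$ is measurable. Also, for each $\iota>0$, some measurable strategy $f^*$ attains $J(x)$ to within $\iota$ at every $x$.

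Let $J_l=J(X^l)$ and $\Gamma_l=J_l-\mathbb E[J_{l+1}\mid X^l]$. For each fixed $y$, the tower property gives $\mathbb E[J_{l+1}\mid X^l]\le\mathbb E[\ell(y,\theta)\mid X^l]$. Hence $\Gamma_l\ge0$. By sufficiency, $\Gamma_l$ is a function of $S_l=X_1+\dots+X_l$. Since $\mathbb EJ_l=R(l)-G_{\Pi_0}(l)$,
$$\sum_{l=n}^{2n-1}\mathbb E\Gamma_l=\mathbb EJ_n-\mathbb EJ_{2n}\ge\gamma-\bar\varepsilon. \tag{4}$$

**Step 2: the weight.** Let $\mathrm{tri}:\mathbb R\to[-2b,2b]$ be the 1-Lipschitz triangle wave of period $8b$ with $\mathrm{tri}(t)=t$ on $[-2b,2b]$. The seed consists of independent variables $U\sim\mathrm{Unif}[0,8b)$ and $\xi_1,\dots,\xi_k\sim\mathcal N(0,1)$.

Let $\tau=\tau(\xi)$ be the first $i$ with $|\xi_1+\dots+\xi_i|>B$, or $k$ if there is none. Put
$$\Sigma=\sum_{i\le\tau}\xi_i,\qquad\mu(\theta)=\mathrm{tri}(\theta-U),\qquad g(\theta)=\mu(\theta)\Sigma-\tfrac12\tau\mu(\theta)^2,\qquad O=\{|\xi_\tau|\le B\}.$$

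On $O$ we have $|\Sigma|\le2B$. The map $t\mapsto t\Sigma-\tau t^2/2$ then has Lipschitz constant at most $2B+2bk\le18\sqrt k$ on $[-2b,2b]$. Hence $|g|\le36b\sqrt k\le\delta/2$, and
$$|g(\theta)-g(\theta')|\le18\sqrt k\min\{|\theta-\theta'|,4b\}\le72\sqrt k\,b^{1-s}|\theta-\theta'|^s\le\delta|\theta-\theta'|^s .$$
Set $w=e^{g-\delta/2}$ on $O$, and $w=1$ otherwise. This weight satisfies the hypotheses of Lemma 1 for $\mathcal B_{\delta,s}$.

**Step 3: the report.** Fix $j\in[n/2,2n]$. Let $\bar X$ be the mean of $X^j$, and let $\hat c$ be the point of $U+8b\mathbb Z$ nearest to $\bar X$. The event $A=\{|\bar X-\hat c|\le b\}$ has probability $1/4$ and is independent of the data.

On $A\cap O$ the agent reports $F=f^*(X^j,\hat c+\xi_1,\dots,\hat c+\xi_\tau)$. Otherwise she reports $X^j$. Lemma 1 and $e^{\delta/2}\le2$ give
$$2\bar\varepsilon\ge\mathbb E\big[e^{g(\theta)}\mathbf 1_{A\cap O}\big(\ell(X^j,\theta)-\ell(F,\theta)\big)\big]. \tag{5}$$

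Condition on $(\theta,X^j,U)$. On $\{\tau=i\}$, the factor $e^{g(\theta)}$ is the likelihood ratio of $\mathcal N(\mu(\theta),1)^{\otimes i}$ to $\mathcal N(0,1)^{\otimes i}$ at $(\xi_1,\dots,\xi_i)$. The event $\{\tau=i\}$ and the rest of the integrand depend on $\xi$ only through these coordinates. So the right side of (5) is unchanged if we drop $e^{g(\theta)}$ and replace each $\xi_i$ by
$$\xi_i'=X_{j+i}-\theta+\mu(\theta).$$

On $A\cap\{|\bar X-\theta|\le b\}$ we have $\mu(\theta)=\theta-\hat c$, and therefore $\hat c+\xi_i'=X_{j+i}$. The appended points are then genuine, and their number is
$$\hat\tau=\tau(X_{j+1}-\hat c,\dots,X_{j+k}-\hat c).$$

There are two exceptional events. First, $\mathbb P(|\bar X-\theta|>b)\le2e^{-nb^2/4}=2n^{-a-2}$. Second, $O$ fails for $\xi'$ only if $|X_{j+i}-\theta|>6\sqrt k$ for some $i\le k$. This has probability at most $2ke^{-18k}\le e^{-k}\le n^{-a-2}$. The integrands lie in $[-1,1]$, so
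$$2\bar\varepsilon+6n^{-a-2}\ge\mathbb E\big[\mathbf 1_A\big(\ell(X^j,\theta)-\ell(f^*(X^{j+\hat\tau}),\theta)\big)\big].$$

In the filtration $\sigma(U,X^l)$, the event $A$ is known at time $j$, and $j+\hat\tau$ is a bounded stopping time. Also, $U$ is independent of $\theta$ and the data. The right side is therefore at least $\mathbb E[\mathbf 1_A(J_j-J_{j+\hat\tau})]-\iota$. Letting $\iota\to0$ and telescoping,
$$2\bar\varepsilon+6n^{-a-2}\ge\sum_{i=0}^{k-1}\mathbb E\big[\mathbf 1_A\mathbf 1\{\hat\tau>i\}\,\Gamma_{j+i}\big]. \tag{6}$$

**Step 4: stopping loses only a constant factor.** Fix $i<k$. For $t\le i$ let $M_t=\sum_{l=1}^t(X_{j+l}-\bar X)$, and let $E$ be the event that $|M_t|\le4\sqrt k$ for all $t\le i$.

Each $M_t$ is a linear combination of $X_1,\dots,X_{j+i}$ whose coefficients sum to zero. These variables are jointly Gaussian and exchangeable. So $(M_t)_{t\le i}$ is independent of $S_{j+i}$, and hence of $\Gamma_{j+i}$.

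Write $M_t=\sum_{l\le t}(X_{j+l}-\theta)-t(\bar X-\theta)$. By Kolmogorov's inequality, the first term exceeds $2\sqrt k$ in absolute value for some $t\le k$ with probability at most $1/4$. By Chebyshev's inequality, the second does so with probability at most $k/(4j)\le1/4$. Thus $\mathbb P(E)\ge1/2$.

On $A\cap E$, the first $i$ partial sums of $X_{j+l}-\hat c$ are at most $4\sqrt k+kb\le B$ in absolute value, so $\hat\tau>i$. Since $\Gamma_{j+i}\ge0$,
$$\mathbb E\big[\mathbf 1_A\mathbf 1\{\hat\tau>i\}\Gamma_{j+i}\big]\ge\mathbb E[\mathbf 1_A\mathbf 1_E\Gamma_{j+i}]\ge\tfrac18\mathbb E\Gamma_{j+i}.$$

**Step 5: summing.** Sum (6) over $j=n-k+1,\dots,2n-1$. There are at most $3n/2$ values of $j$, and each $\Gamma_l$ with $n\le l<2n$ appears $k$ times. By (4),
$$3n\bar\varepsilon+9n^{-a-1}\ge\frac k8(\gamma-\bar\varepsilon).$$
For large $n$ we have $9n^{-a-1}\le k\gamma/16$, and hence $\bar\varepsilon\ge k\gamma/(64n)$. Finally, $k\ge c'(a)\,\delta^2(n/\log n)^{1-s}$ for some $c'(a)>0$. ∎

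### B.2 Proof of Theorem 3

In this subsection $c$ and $C$ denote positive absolute constants that may change from line to line, and $\phi$ is the standard normal density. For $x\ge0$ define
$$h(x)=\min_{0\le b\le1}\big\{bx+\tfrac12(1-b)^2\big\}.$$
The minimizer is $b=(1-x)_+=h'(x)$. In particular $h$ is nondecreasing, $h'$ is 1-Lipschitz, and $h=1/2$ on $[1,\infty)$.

For $v\in(0,2]$ and $u\in(0,4]$, write
$$r=\frac{t_u}{\sqrt v}=T_u\sqrt{\frac uv},\qquad x=x(u,v)=\frac{Q(r)}{\pi_u},\qquad H(v)=\int_0^4h(x(u,v))\,du,\qquad T=T_v .$$
By (F3),
$$x\le e^{-T_u^2(u/v-1)/2}\quad\text{if }u\ge v,\qquad x\ge e^{T_u^2(1-u/v)/2}\quad\text{if }u\le v. \tag{7}$$

**Lemma 2.** *For $v\in(0,2]$, we have $\int_v^4(u/v)\,x(u,v)\,du\le Cv/T^2$.*

*Proof.* Put $u=v(1+z)$. Then $T_u^2=T^2-\log(1+z)$. This is at least $T^2/2$ when $z\le T^2/2$, and it is always at least 5. By (7), the integral is at most
$$v\int_0^\infty(1+z)e^{-T^2z/4}dz+v\int_{T^2/2}^\infty(1+z)e^{-z}dz\le\frac{Cv}{T^2}. \qquad∎$$

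**Lemma 3.** *For $0<v'<v\le2$, we have $c(v-v')\le H(v)-H(v')\le C(v-v')$.*

*Proof.* We have $x\le1$ exactly when $u\ge v$. By Tonelli's theorem, $H$ is an indefinite integral of
$$\dot H(v)=\int_v^4(1-x)\,\partial_vx\,du,\qquad\text{where}\quad\partial_vx=\frac{r\phi(r)}{v\pi_u}.$$
For $u\ge v$ we have $r\ge1$, so (F3) gives $r^2x/(2v)\le\partial_vx\le r^2x/v$. Since $r^2\le T^2u/v$, Lemma 2 gives $\dot H\le C$.

For the lower bound, restrict to $u/v\in[1+T^{-2},1+2T^{-2}]$. Here $u\le2v\le4$ and $T^2/2\le T_u^2\le T^2$. So $r^2\ge T^2/2$ and $r^2-T_u^2\in[1/2,2]$. By (F3),
$$\frac1{2\sqrt2\,e}\le x\le e^{-1/4}.$$
The integrand is therefore at least $cT^2/v$ on an interval of length $v/T^2$. ∎

**Range, truthfulness and part 1.** The integrand in line 4 of Algorithm 1 is nonnegative and convex in $b_u$. It is thus at most $\max\{1/\pi_u,1/2\}=1/\pi_u$, and $L\in[0,1]$.

Under $\Pi_0$ and given $X^n$, we have $\bar Z\sim\mathcal N(m,v_n)$, where $m$ is the truthful center. Any other center has a miss probability at least as large, for every radius. So every report incurs an expected integrand of at least $h(x(u,v_n))$, and the truthful report attains this value. This proves truthfulness and shows that $R(n)=H(v_n)/K$. Part 1 follows from Lemma 3.

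**Part 2.** Fix $\Pi\in\mathcal B_{\delta,s}$ and $X^n$, and put $v=v_n$. Under $\Pi$, the variable $Y=(\bar Z-m)/\sqrt v$ has conditional density $w(z)\phi(z)$, where
$$w(z)=\frac{\mathbb E[e^{g(\theta)}\mid X^n,\ \bar Z=m+z\sqrt v]}{\mathbb E[e^{g(\theta)}\mid X^n]} .$$
Under $\Pi_0$, the law of $\theta$ given $(X^n,\bar Z)$ is normal. Its variance is fixed, and its mean is affine in $\bar Z$ with slope at most 1. Hence
$$e^{-2}\le w\le e^2,\qquad|\log w(z)-\log w(z')|\le2\delta v^{s/2}|z-z'|^s. \tag{8}$$
Averaging over $z'\sim\phi$ and using $\int w\phi=1$ gives
$$|w(z)-1|\le C\delta v^{s/2}(1+|z|)^s. \tag{9}$$

We bound the gain even if the agent may choose the center and the stake freely for each $u$. Fix $u$, and define
$$x_z=\frac{\mathbb P_\Pi(|Y-z|>r\mid X^n)}{\pi_u},\qquad x_*=\inf_zx_z .$$
The truthful report costs $b_ux_0+(1-b_u)^2/2$ with $b_u=h'(x)$, and every choice costs at least $h(x_*)$. The gain at $u$ is therefore at most
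$$\gamma_u=b_u(x_0-x_*)+\big[h(x)+h'(x)(x_*-x)-h(x_*)\big]\le(x_0-x_*)+\tfrac12(x_*-x)^2. \tag{10}$$

If $x\ge e^2$, then $b_u=0$ and $x_*\ge e^{-2}x\ge1$, so $\gamma_u=0$. Assume from now on that $x<e^2$. By (7), $r^2\ge T_u^2-4\ge1$. Put $\lambda=\delta t_u^s=\delta v^{s/2}r^s$. The radius $t_u$ is increasing in $u$, so $\lambda\le t_4\le C$.

*Changing the stake.* By (9) and (F3),
$$|x_0-x|\le\frac{C\lambda}{\pi_u}\int_{|z|>r}\frac{|z|}r\phi(z)\,dz=\frac{2C\lambda\,\phi(r)}{r\pi_u}\le C\lambda x .$$

*Changing the center.* For $z>0$,
$$\pi_u(x_0-x_z)=\int_0^z\big[w(t+r)\phi(t+r)-w(t-r)\phi(t-r)\big]dt .$$
We have $\phi(t-r)=e^{2rt}\phi(t+r)$, and (8) gives $w(t-r)\ge e^{-4\lambda}w(t+r)$. So the integrand is at most
$$w(t+r)\phi(t+r)\big(1-e^{2rt-4\lambda}\big)\le e^2\phi(r)\,(4\lambda-2rt)_+ .$$
The integral is then at most $4e^2\lambda^2\phi(r)/r\le4e^2\lambda^2Q(r)$. The case $z<0$ is symmetric. Hence $0\le x_0-x_*\le C\lambda^2x$.

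*Integrating over $u$.* Since $\lambda$ and $x$ are bounded, (10) now gives
$$\gamma_u\le C\delta^2\,t_u^{2s}\,x\,\mathbf 1\{x<e^2\}.$$
For $u\ge v$ we have $t_u^{2s}\le(u/v)(vT^2)^s$, and Lemma 2 applies. For $u<v$ we have $t_u^{2s}\le(vT^2)^s$, and by (7) the condition $x<e^2$ forces $v-u<4v/T^2$. Together,
$$\int_0^4\gamma_u\,du\le C\delta^2(vT^2)^s\,\frac v{T^2}.$$
This holds for every $X^n$, which proves part 2.

**Part 3.** Given $\theta$, the variable $\bar Z-m$ is normal with variance $v_n'=v_n-(n+1)^{-2}>0$. A nonzero mean only raises the miss probabilities. So the function
$$D(\theta)=K\,\mathbb E[\ell(X^n,\theta)\mid\theta]-H(v_n')$$
is nonnegative. By Lemma 3, its mean under $\Pi_0$ is $H(v_n)-H(v_n')\le C/(n+1)^2$. For $\Pi\in\mathcal B_\delta$ it follows that
$$K\,|R_\Pi(n)-R(n)|\le(e^\delta-1)\,\mathbb ED\le\frac{C\delta}{(n+1)^2}.$$
Together with part 1, this proves part 3 for a small absolute $\delta_0$. ∎

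**The prior-agnostic variant.** Its truthful loss is $H(1/n+1/N)/K$ for every $\theta$, so Lemma 3 gives rewards of order $1/n^2$ under every prior.

The proof of part 2 covered all centers and stakes. Together with $D\ge0$, it shows that every strategy has expected loss under $\Pi$ at least $H(v_n')/K$ minus the bound in part 2. Since $1/n+1/N-v_n'\le2/n^2$, Lemma 3 bounds the additional gain by $C/n^2$. ∎

## C Proofs omitted from Section 4

### C.1 Proof of Theorem 4

Constants here may depend on $a$, $d$ and $\beta$. Put $\zeta=n^{-a-1}$. We first show that, for large $n$ and every prior, both models are $(\rho,\zeta)$-learnable with $\rho^2=C(\log n/n)^\alpha$.

In model (N), take $\hat p=\mathcal N(\bar X,I_d)$. Under both densities, $\log(p_\theta/\hat p)$ is normal with variance $\|\theta-\bar X\|^2$, and $n\|\theta-\bar X\|^2\sim\chi^2_d$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, this variance exceeds $(2d+4\log(1/\zeta))/n$ with probability at most $\zeta$.

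In model (H), let $\hat p$ be the histogram with $M^d$ equal cubes, where $M=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. Each cube has probability at least $M^{-d}/2$. By (F2) and a union bound, with probability at least $1-\zeta$ every count is within a factor $1\pm C\sqrt{M^d\log n/n}$ of its mean. On each cube, $p_\theta$ is within a factor $1\pm2M^{-\beta}$ of its average. So $|\log(p_\theta/\hat p)|\le C(\log n/n)^{\alpha/2}$ everywhere, and Hoeffding's lemma gives sub-Gaussianity.

Now let $k=\lfloor\delta^2/(128\rho^2\log(1/\zeta))\rfloor$. For large $n$ we have $1\le k\le n$ and $k\ge c\,\delta^2n^\alpha/(\log n)^{1+\alpha}$. Proposition 1 gives
$$k\Delta_0\le6\varepsilon_\delta(n)+42n^{-a-1}.$$
Hence $\varepsilon_\delta(n)\ge k\Delta_0/12$ once $n\ge84$. ∎

### C.2 Proof of Proposition 2

Let $K'=2N\log2$. Fix $\Pi\in\mathcal B_\delta$ with log-density $g$ and predictive density $m_\Pi$. No report has smaller expected log loss than the forecast $m_\Pi(\cdot\mid X^n)$. The chain rule and data processing give
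$$K'G_\Pi(n)\le\mathbb E_\Pi\,\mathrm{KL}\big(m_\Pi(\cdot\mid X^n)\,\|\,m_0(\cdot\mid X^n)\big)\le\mathrm{KL}(\Pi\|\Pi_0)=\mathbb E_\Pi g .$$
By Hoeffding's lemma, $0=\log\mathbb E_\Pi e^{-g}\le-\mathbb E_\Pi g+\delta^2/2$. This proves the bound on $\varepsilon_\delta$.

Write $\mathsf h$ for entropy relative to $\nu$, so that $r_n=\mathsf h(X_{n+1}\mid X^n)-\mathsf h(X_1\mid\theta)$. By exchangeability, $r_n$ is nonincreasing and
$$K'\Delta(n)=I(Z;X_{n+1}\mid X^n)=\mathsf h(X_{n+1}\mid X^n)-\mathsf h(X_{n+1}\mid X^n,Z)=r_n-r_{n+N}.$$

For the last claim we use Assouad's construction [19]. Fix a nonzero $\psi:\mathbb R^d\to[-1/8,1/8]$ that is supported in $[0,1]^d$, has integral zero, and is $\frac12$-Lipschitz for $\|\cdot\|_\infty$. Let $M=\lceil n^{1/(2\beta+d)}\rceil$. Let $\Pi_0$ be the law of
$$p_\sigma(x)=1+M^{-\beta}\sum_{i\in\{0,\dots,M-1\}^d}\sigma_i\,\psi(Mx-i),$$
where the $\sigma_i$ are independent uniform signs. These densities belong to (H), because
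$$|p_\sigma(x)-p_\sigma(x')|\le M^{-\beta}\min\{M\|x-x'\|_\infty,1\}\le\|x-x'\|_\infty^\beta .$$

If $\sigma$ and $\sigma'$ differ in one sign, then $\chi^2(p_\sigma\|p_{\sigma'})\le8M^{-2\beta-d}\|\psi\|_2^2\le1/(8n)$. By (F4), the corresponding laws of $j\le2n$ points are within total variation $1/2$. So every guess of $\sigma_i$ from $X^j$ errs with probability at least $1/4$. The posterior mean $\bar\sigma_i$ therefore satisfies $\mathbb E(\sigma_i-\bar\sigma_i)^2\ge1/4$.

The predictive density of the next point is $p_{\bar\sigma}$. By (F4),
$$r_j=\mathbb E\,\mathrm{KL}(p_\sigma\|p_{\bar\sigma})\ge\tfrac18\mathbb E\|p_\sigma-p_{\bar\sigma}\|_2^2\ge\tfrac1{32}M^{-2\beta}\|\psi\|_2^2 .$$
On the other hand, $Nr_{j+N}\le\sum_{i<N}r_i=I(\sigma;X^N)\le M^d$.

Take $N=\lceil64M^{2\beta+d}/\|\psi\|_2^2\rceil\asymp n$. Then $\Delta(j)\ge\Delta_0$ for all $j\le2n$, where
$$\Delta_0=\frac{M^{-2\beta}\|\psi\|_2^2}{64K'}\asymp n^{-1-\alpha}.$$
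Finally, $\varepsilon_\delta(n)\le\delta^2/(2K')=O(\delta^2n^\alpha\Delta_0)$. ∎

### C.3 Proof of Proposition 3

Let $\mathcal O$ be the open ball of radius $\delta/2$ in the Banach space of bounded measurable functions on $\Theta$, with the supremum norm. For $g\in\mathcal O$, the prior $\Pi_g\propto e^g\Pi_0$ lies in $\mathcal B_\delta$.

Losses lie in $[0,1]$, so $|G_\Pi(n)-G_{\Pi'}(n)|\le2\,\mathrm{TV}(\Pi,\Pi')$. Hence $g\mapsto G_{\Pi_g}(n)$ is continuous. For each integer $i\ge1$, the set
$$\mathcal F_i=\big\{g\in\mathcal O:\ G_{\Pi_g}(n)\le i\,\Delta_n\,n^\alpha/\log^3n\ \text{ for all }n\ge2\big\}$$
is therefore closed in $\mathcal O$.

Suppose that $\mathcal F_i$ contains a closed ball of radius $\delta'>0$ around some $g_0$. Apply Theorem 4 to $L_n$, with reference prior $\Pi_{g_0}$ and radius $\delta'$. This gives $c\,\delta'^2(\log n)^{2-\alpha}\le i$ for all large $n$, which is impossible.

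So every $\mathcal F_i$ is nowhere dense. By Baire's theorem, a nonempty comeager set of $g\in\mathcal O$ lies in none of them. For each such $g$, the prior $\Pi_g$ has the stated property. ∎

## D Known results

**(F1) Poisson processes.** In the process of Appendix A.1, let $f\ge0$ satisfy $0<\int f<\infty$. Almost surely there is a first point $(V,H,T)$ under $f$. The pair $(V,H)$ is uniform on the region under $f$, and $T\sim\mathrm{Exp}(\int f)$. The pair, the time, and the set of points not under $f$ are mutually independent.

**(F2) Concentration.** A variable $\lambda$ is sub-Gaussian with variance proxy $\rho^2$ if $\mathbb Ee^{t(\lambda-\mathbb E\lambda)}\le e^{t^2\rho^2/2}$ for all $t$. In that case $\mathbb P(|\lambda-\mathbb E\lambda|\ge t)\le2e^{-t^2/(2\rho^2)}$. Variance proxies add over independent sums. By Hoeffding's lemma, a variable with values in $[-\rho,\rho]$ has proxy $\rho^2$. A binomial variable $S$ with mean $\mu$ satisfies $\mathbb P(|S-\mu|>t\mu)\le2e^{-\mu t^2/3}$ for $0<t\le1$.

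**(F3) Normal tails.** The function $e^{r^2/2}Q(r)$ is decreasing on $[0,\infty)$. For $r\ge1$, we have $\phi(r)/r\le Q(r)\le2\phi(r)/r$.

**(F4) Divergences** [19, Ch. 2]. We have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ and $\mathrm{KL}(p\|q)\ge\int(\sqrt p-\sqrt q)^2$. When $p,q\le2$, the last integral is at least $\frac18\|p-q\|_2^2$.
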